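# Approximate Top-$m$ Arm Identification for All $m$ at Once with Heterogeneous Reward Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate top-$m$ arm identification when one experiment has to serve several values of $m$. The $n$ arms are sub-Gaussian with known variance proxies $\sigma_1^2\ge\dots\ge\sigma_n^2$. The agent must meet a set $D$ of demands $(\epsilon,\delta,m)$, each asking for $m$ arms that are at most $\epsilon$ worse than the $m$-th best, with probability $1-\delta$. We show that the worst-case sample complexity is
$$\Theta\Big(n+\sum_{i=1}^n\sigma_i^2\sup_{(\epsilon,\delta,m)\in D}\frac1{\epsilon^2}\ln\frac{\min(i,m,n-m)}{\delta}\Big).$$
A single demand recovers the complexity found by Zhou and Tian (2022). With several demands the supremum lies inside the sum, so the demands compete for samples. For every variance profile, we determine up to constants the factor by which the budget must grow when $m$ is revealed only after sampling. This factor is bounded for equal variances and for geometrically decaying ones, but it is $\Theta(\ln\ln n)$ for the worst profile. We also determine the factor for expected aggregate regret, where its worst value is $\Theta(\ln n)$. One halving algorithm attains all the upper bounds. The lower bounds use instances that are hard at many cutoffs simultaneously.

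## 1 Introduction

In a pure exploration bandit problem, an agent samples the arms adaptively and is judged only by its final recommendation. A standard task is to recommend $m$ arms whose means are approximately the largest. Zhou and Tian (2022) found the worst-case sample complexity of this task when the arms have known but unequal variance proxies. They showed that heterogeneity helps: for a fixed total variance, the factor $\ln m$ of the homogeneous case fades as the variances spread out.

Their algorithm needs $m$ before the first sample is drawn. In applications, $m$ is often decided later. A survey of drilling sites may be completed before the number of wells is financed, and the same survey may be used by several operators. Each user would like the guarantee that the budget would have bought had the survey been designed for that user alone. This raises the question studied here.

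*Can a single experiment be worst-case optimal for every $m$?*

The answer depends on the variances. It is yes, up to constants, in both extreme cases highlighted by Zhou and Tian, namely equal and geometrically spread variances. Between these extremes it can be no. An experiment designed for a small $m$ may spend most of its budget on a few noisy arms, while one designed for a large $m$ spends most of it on many quiet arms. We show that adaptive sampling cannot reconcile these designs, because on a single instance each group of arms can be hard for its own cutoff. Thus heterogeneity lowers the cost of each individual problem while creating a conflict among the problems.

Our main theorem characterizes the cost of an arbitrary collection of accuracy demands, and an explicit formula for the price of not knowing $m$ follows. We then consider aggregate regret, the other common criterion for top-$m$ selection. Its complexity involves the $2/3$ powers of the standard deviations, and the conflict can be much stronger: the profile $\sigma_i=1/i$ has price $\Theta(\ln n)$.

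## 2 Related Works

For equal variances, the worst-case complexity of approximate best arm identification was determined by Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004). The top-$m$ case is due to Kalyanakrishnan and Stone (2010) and Kalyanakrishnan et al. (2012). Aggregate regret was studied under a common noise bound by Zhou et al. (2014) and Chen et al. (2017).

The closest work is Zhou and Tian (2022), which treats one triple $(\epsilon,\delta,m)$ with $n>2m$. We use two of its ideas. The first is to eliminate within groups and charge each group only for the top arms it contains. The second is a lower bound on instances with three mean levels, which sums the probabilities of overlooking each top arm. Lalitha et al. (2023) give gap-dependent, fixed-budget bounds for one best arm with unequal variances.

Our elimination step is a form of Sequential Halving (Karnin et al., 2013). Zhao et al. (2023) showed that, with equal variances, this method returns one arm within $\epsilon$ of the $m$-th best without being given $\epsilon$ or $m$. Coarse ranking (Katariya et al., 2018) treats several cutoffs specified in advance. The adaptation costs studied by Carpentier and Locatelli (2016) and Aronow et al. (2026) arise from unknown gaps. Our benchmark is already the worst case over all means, and the cost arises from the unknown cutoff. To our knowledge, this cost has not been studied before.

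## 3 Preliminary

**System model:** There are $n\ge2$ arms. Pulling arm $i$ returns an independent sample from a $\sigma_i^2$-sub-Gaussian distribution with unknown mean $\mu_i\in\mathbb R$. The proxies are known, and the arms are indexed so that $\sigma_1\ge\dots\ge\sigma_n>0$. We call the proxies variances. The sorted means are $\mu_{(1)}\ge\dots\ge\mu_{(n)}$.

Write $\bar m=\min(m,n-m)$ and $\ell(x)=1+\ln x$, and note that $\ell(ax)\le a\,\ell(x)$ for $a,x\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Algorithm class:** An algorithm samples adaptively, possibly with internal randomness, and stops almost surely. It then returns sets $R_1,\dots,R_{n-1}\subset[n]$ with $|R_m|=m$. Equivalently, it learns $m$ after it stops. The sets need not be nested. Let $T_i$ be the number of pulls of arm $i$. The *cost* of the algorithm is the supremum of $\mathbb E\sum_iT_i$ over all instances.

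**Demands:** A *demand* is a triple $(\epsilon,\delta,m)$ with $\epsilon>0$, $0<\delta\le0.1$ and $1\le m<n$. An algorithm meets it if, on every instance,
$$\mathbb P\Big(\min_{a\in R_m}\mu_a\ge\mu_{(m)}-\epsilon\Big)\ge1-\delta .$$
For a nonempty set $D$ of demands, $\mathrm{SC}(D)$ is the infimum of the costs of algorithms that meet each demand in $D$.

**Price of not knowing $m$:** For a budget $B$, let $D_B=\{d:\mathrm{SC}(\{d\})\le B\}$ be the set of demands that are individually affordable. Define
$$\Pi=\sup_{B:\,D_B\neq\emptyset}\frac{\mathrm{SC}(D_B)}{B}.$$
This is the factor by which the budget must grow for one experiment to deliver every guarantee that a tailored experiment could deliver.

**Aggregate regret:** Let $\mathrm{Reg}_m=\sum_{j\le m}\mu_{(j)}-\sum_{a\in R_m}\mu_a$. A *regret demand* $(\rho,m)$, with $\rho>0$, requires $\mathbb E\,\mathrm{Reg}_m\le\rho$ on every instance. Define $\mathrm{SC}^{\rm agg}$ and $\Pi^{\rm agg}$ as above, using regret demands.

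Both criteria are controlled by one error count. For $x\in[\mu_{(m+1)},\mu_{(m)}]$, let
$$N_m(x,\epsilon)=|\{a\in R_m:\mu_a<x-\epsilon\}|+|\{a\notin R_m:\mu_a>x+\epsilon\}|.$$
Since $\sum_{j\le m}\mu_{(j)}=mx+\sum_a(\mu_a-x)^+$, we have
$$\mathrm{Reg}_m=\sum_{a\in R_m}(x-\mu_a)^++\sum_{a\notin R_m}(\mu_a-x)^+=\int_0^\infty N_m(x,\epsilon)\,d\epsilon.\tag{1}$$

## 4 Main Result: Worst-case Sample Complexity of Simultaneous Demands

**Theorem 4.1.** For every variance profile and every nonempty set $D$ of demands,
$$\mathrm{SC}(D)\asymp n+\sum_{i=1}^n\sigma_i^2\sup_{(\epsilon,\delta,m)\in D}\frac1{\epsilon^2}\ln\frac{\min(i,\bar m)}{\delta}.$$
The upper bound holds for the number of samples on every run. The lower bound holds for the expected number of samples, even with Gaussian rewards.

For one demand with $n>2m$, this expresses the complexity of Zhou and Tian through the ranks of the variances. The additive $n$ accounts for integer sample sizes.

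To state the price, define
$$F(m)=\sum_{i=1}^n\sigma_i^2\,\ell(\min(i,m)),\qquad \Lambda=\sum_{i=1}^n\frac{\sigma_i^2\,\ell(i)}{F(i)}.$$

**Theorem 4.2.** For every variance profile,
$$\Pi\asymp\Lambda,\qquad 1\le\Lambda\le2+2\log_2\ell(n).$$
For $\sigma_i^2=1/(i\,\ell(i)^{3/2})$ we have $\Lambda\ge\frac14\ln\ell(n)$, so the largest price is $\Theta(\ln\ln n)$. In contrast, if the demands in $D\subset D_B$ share one value of $\epsilon$, or share one value of $m$, then $\mathrm{SC}(D)\lesssim B$.

Three cases illustrate the formula.

- If all variances equal $\sigma^2$, then $F(i)\ge n\sigma^2\ell(i)/4$, so $\Lambda\le4$.
- If $\sigma_i^2=2^{-i}$, then $\Lambda\le F(n)/F(1)=O(1)$.
- For the profile in Theorem 4.2, a constant fraction of $F(m)$ comes from the arms with $\sqrt m<i\le m$. These ranges are disjoint for $m=2,4,16,256,\dots$, and each one needs a budget of its own.

For aggregate regret, define
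$$A(k)=\sum_{i\le k}\sigma_i^{2/3},\qquad W(k)=A(k)^3+k^2\sum_{i>k}\sigma_i^2.$$
Let $Q$ be the largest length of an integer sequence $1\le k_1<\dots<k_Q\le n/2$ along which both $W(k)$ and $k^2/W(k)$ at least double at every step. Such sequences are known in analysis as discretizing sequences (see Gogatishvili and Pick, 2003).

**Theorem 4.3.** For every variance profile and every regret demand $(\rho,m)$,
$$\mathrm{SC}^{\rm agg}(\{(\rho,m)\})\asymp n+\frac{W(\bar m)}{\rho^2}.$$
Moreover, $\Pi^{\rm agg}\asymp Q$.

The index $k$ at least doubles at every step of such a sequence, so $Q\le\log_2n$. Equal variances give $W(k)=n\sigma^2k^2$ and $Q=1$. The profile $\sigma_i=1/i$ gives $W(k)\asymp k$ and $Q\asymp\ln n$. That same profile has $\Lambda\le F(n)/F(1)=O(1)$, so the price depends on the criterion as well as on the variances.

## 5 Algorithms

### 5.1 Adapting Existing Algorithms

**Sampling once:** Pull arm $i$ about $8\sigma_i^2t_i$ times and sort the sample means. This does not require $m$. However, its error bound $\sum_{i\le n}e^{-t_i\epsilon^2}$ involves all $n$ arms, which loses a factor $\ln n$ for equal variances and $m=1$.

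**Running several eliminations:** The algorithm of Zhou and Tian avoids that loss for a given $m$. Running it separately for many values of $m$ multiplies the cost by the number of runs, even when $\Lambda$ is bounded.

We therefore seek a sampling rule that does not use $m$ and whose error bound involves only $\bar m$ arms.

### 5.2 The Rank-Grouped Halving Algorithm

The input is an *allocation* $0<t_1\le\dots\le t_n$. We group the arms by variance rank and halve each group down to one arm, retaining all intermediate results. The value of $m$ determines only which round is read from each group. Put $\theta_j=t_{\lceil2^{j-1}\rceil}$, and break ties by index.

> **Algorithm 1: RankHalving$(t_{1:n})$**
>
> *Sampling.* For each $j=0,\dots,\lfloor\log_2n\rfloor$, set $S_{j,0}=\{i\in[n]:2^j\le i<2^{j+1}\}$. For $s=0,\dots,j$:
>
> 1. Pull each $a\in S_{j,s}$ afresh $\lceil128(s+1)^5\theta_j\sigma_a^2\rceil$ times, and let $Y_{a,s}$ be the sample mean.
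> 2. If $s<j$, let $S_{j,s+1}$ consist of the $\min(|S_{j,s}|,2^{j-s-1})$ arms of $S_{j,s}$ with the largest $Y_{a,s}$.
>
> *Output for $m\le n/2$.* Let $h=\lceil\log_2(2m)\rceil$. Form the *pool* $\bigcup_jS_{j,(j-h)^+}$. Give a pool arm $a$ of group $j$ the *score* $Y_{a,(j-h)^+}$. Return the $m$ pool arms with the largest scores.
>
> *Output for $m>n/2$.* Run one additional copy of the sampling phase with all rewards negated. Return the complement of its output for $n-m$.

The pool contains the arms $1,\dots,2m$, so the output is well defined.

**Theorem 5.1.** RankHalving takes $O(n+\sum_i\sigma_i^2t_i)$ samples on every run. For all $1\le m<n$, $\epsilon>0$ and $x\in[\mu_{(m+1)},\mu_{(m)}]$,
$$\mathbb E\,N_m(x,\epsilon)\le144\sum_{i\le\bar m}e^{-t_i\epsilon^2}.$$

The proof is in Appendix B. Integrating over $\epsilon$ and using (1) gives
$$\mathbb E\,\mathrm{Reg}_m\le128\sum_{i\le\bar m}t_i^{-1/2}.\tag{2}$$

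*Proof of the upper bound in Theorem 4.1.* We may assume that the suprema are finite. Take
$$t_i=4\sup_{(\epsilon,\delta,m)\in D}\epsilon^{-2}\ln\frac{\min(i,\bar m)}\delta ,$$
which is positive and nondecreasing in $i$. If the output violates a demand $(\epsilon,\delta,m)\in D$, then $N_m(\mu_{(m)},\epsilon)\ge1$. By Theorem 5.1, this has probability at most $144\sum_{i\ge1}(\delta/i)^4\le\delta$. ∎

*Remark.* The proof of Theorem 4.2 shows that the allocation $t_i\propto\ell(i)/F(i)$ attains the optimal price up to a constant. It requires only the variances and a budget. We have not tried to optimize the constants.

## 6 The Lower Bound

A lower bound for each demand separately gives only the maximum of the individual costs. To move the supremum inside the sum, we need one instance on which the costs of different demands add up.

### 6.1 Staircase Instances

A *staircase* is an integer sequence $0=m_0<m_1<\dots<m_q<m_{q+1}=n$ with $m_{d+1}\ge2m_d$ for $1\le d\le q$. Its *windows* are
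$$I_d=\{m_{d-1}+1,\dots,m_{d+1}\},\qquad 1\le d\le q.$$
Put $k_d=m_d-m_{d-1}$. Then $k_d\ge m_d/2$ and $|I_d|\ge2k_d$.

Consider Gaussian instances in which each arm $i\in I_d$ has mean $b+\xi_i$, with *offset* $|\xi_i|\le H$. Suppose that all earlier arms have means at least $b+2H$ and all later arms have means at most $b-2H$. Finding the top $m_d$ arms then requires finding the top $k_d$ arms of $I_d$.

We say that an algorithm *pays $V$ in window $d$* if some finitely supported prior on the offsets forces at least $V$ expected pulls in $I_d$. This must hold for every $b$, every $H>0$ bounding the offsets, and every fixed choice of the outside means as above.

**Lemma 6.1.** If an algorithm pays $V_d$ in window $d$ for each $d$, then its cost is at least $\frac12\sum_dV_d$.

*Proof.* Choose the parity of $d$ with the larger sum of $V_d$. The windows of that parity are disjoint. Let $H$ bound all the offsets. Give each chosen window the level $b=-3H\min I_d$, and give every remaining arm $i$ the mean $-3Hi$. Draw the offsets of different windows independently.

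Conditionally on the other windows, each chosen window has outside means of the required form. Its expected number of pulls is therefore at least $V_d$. Sum over the chosen windows, and note that the cost is at least any prior average. ∎

### 6.2 The Cost of One Window

Call an algorithm *$(\epsilon,\delta,m)$-exact* if $R_m$ is the true top-$m$ set with probability at least $1-\delta$ whenever $\mu_{(m)}-\mu_{(m+1)}\ge2\epsilon$. An algorithm that meets the demand $(\epsilon,\delta,m)$ has this property. The next two lemmas are proved in Appendix C.

**Lemma 6.2.** An $(\epsilon,\delta,m_d)$-exact algorithm with $\delta\le0.1$ pays, in window $d$,
$$V_d\gtrsim|I_d|+\frac1{\epsilon^2}\sum_{i\in I_d}\sigma_i^2\ln\frac{\min(i-m_{d-1},k_d)}\delta .$$

**Lemma 6.3.** Suppose that
$$A(m_{d-1})^3\le \frac{W(m_d)}{64},\qquad m_d^2\sum_{i>m_{d+1}}\sigma_i^2\le \frac{W(m_d)}4.$$
Then an algorithm that meets the regret demand $(\rho,m_d)$ pays $V_d\gtrsim W(m_d)/\rho^2$ in window $d$.

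### 6.3 Combining the Windows

*Proof of the lower bound in Theorem 4.1.* The $n$ suprema can be approximated on finite subsets of $D$, so assume that $D$ is finite. Split $D$ according to whether $m\le n/2$. One of the two parts accounts for at least half of the claimed bound. Negating rewards and complementing outputs turns $(\epsilon,\delta,m)$-exactness into $(\epsilon,\delta,n-m)$-exactness at the same cost. Since we use only exactness, we may assume that every demand has $m\le n/2$.

For any demand, apply Lemmas 6.1 and 6.2 to the staircase $0<m<n$. This shows that the cost is $\gtrsim n+\epsilon^{-2}\ln(1/\delta)\sum_i\sigma_i^2$. It remains to show that the cost is $\gtrsim\sum_i\sigma_i^2g(i)$, where
$$g(i)=\max_{(\epsilon,\delta,m)\in D}\epsilon^{-2}\ell(\min(i,m)).$$

*Selecting a staircase.* Associate with each demand the number $a=\epsilon^{-2}$ and the function $f(i)=\min(a\ell(i),a\ell(m))$. Scan the demands in order of nonincreasing $a$, and keep the first. Keep a later demand if and only if
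$$m\ge2m'\quad\text{and}\quad a\ell(m)\ge a'\ell(m'),$$
where the primes refer to the last demand kept.

A discarded demand has $a\le a'$ and $a\ell(m)\le2a'\ell(m')$, so $f\le2f'$. Number the kept demands $1,\dots,q$. Their cutoffs form a staircase, $a_d$ is nonincreasing, $a_d\ell(m_d)$ is nondecreasing, and $g\le2\max_df_d$.

*Assigning arms to windows.* We claim that every $i\in[n]$ has an index $d$ with
$$2m_{d-1}<i\le m_{d+1}\quad\text{and}\quad g(i)\le4f_d(i).\tag{3}$$
Let $m_e<i\le m_{e+1}$. By the two monotonicity properties, $\max_df_d(i)$ is attained at $d=e$ or $d=e+1$. If $e=0$, take $d=1$. If $e=q$, take $d=q$. Otherwise $d=e$ satisfies the range condition in (3), and so does $d=e+1$ when $i>2m_e$. When $i\le2m_e$, we have $f_{e+1}(i)\le a_e\ell(2m_e)\le2f_e(i)$, so $d=e$ works. This proves the claim.

For $i$ in the range in (3), we have $\min(i-m_{d-1},k_d)\ge\frac12\min(i,m_d)$. Since $\delta\le0.1$, Lemma 6.2 gives
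$$V_d\gtrsim\sum_{2m_{d-1}<i\le m_{d+1}}\sigma_i^2f_d(i).$$
Lemma 6.1 and (3) now show that the cost is $\gtrsim\sum_i\sigma_i^2g(i)$. ∎

## 7 Conclusion

We determined the worst-case sample complexity of any collection of approximate top-$m$ demands with known, unequal variances. Up to constants, it is the sum over the arms of the largest sample size that any one demand assigns to that arm. Deferring the choice of $m$ costs only a constant factor when the variances are equal. For the worst variance profiles it costs a factor $\Theta(\ln\ln n)$ under the $(\epsilon,\delta)$ criterion and $\Theta(\ln n)$ under aggregate regret.

## A Proofs for Section 4

### Proof of Theorem 4.2

The function $F$ is nondecreasing and $F/\ell$ is nonincreasing. Hence
$$\frac{\ell(\min(i,m))}{F(m)}\le\frac{\ell(i)}{F(i)}\qquad\text{for all }i,m\in[n].\tag{4}$$
Taking $m=1$ gives $1/F(1)\le\ell(i)/F(i)$, and therefore $\Lambda\ge1$. For a single demand, Theorem 4.1 reads
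$$\mathrm{SC}(\{(\epsilon,\delta,m)\})\asymp n+\epsilon^{-2}\big(F(\bar m)+F(1)\ln(1/\delta)\big).\tag{5}$$

**Upper bound on the price.** If $(\epsilon,\delta,m)\in D_B$, then (4) and (5) give $n\lesssim B$ and
$$\frac1{\epsilon^2}\ln\frac{\min(i,\bar m)}\delta\lesssim B\Big(\frac{\ell(\min(i,\bar m))}{F(\bar m)}+\frac1{F(1)}\Big)\le\frac{2B\,\ell(i)}{F(i)}.$$
Theorem 4.1 yields $\mathrm{SC}(D_B)\lesssim B\Lambda$.

**Lower bound on the price.** Let $C$ be a sufficiently large universal constant, and let $B\ge Cn$. By (5), $D_B$ contains $(\sqrt{CF(m)/B},\,0.1,\,m)$ for every $m\le n/2$. In the $i$-th term of Theorem 4.1, use the demand with $m=\min(i,\lfloor n/2\rfloor)$. Since $i/3\le m\le i$, we have $\ell(m)\ge\ell(i)/3$ and $F(m)\le F(i)$. Thus $\mathrm{SC}(D_B)\gtrsim B\Lambda$.

**Size of $\Lambda$.** Let $v_s$ be the total variance of the arms with $2^s\le\ell(i)<2^{s+1}$. Each such arm has $F(i)\ge2^sv_s$, so together they contribute at most $2$ to $\Lambda$. There are at most $1+\log_2\ell(n)$ nonempty classes.

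For $\sigma_i^2=1/(i\,\ell(i)^{3/2})$, comparison with integrals gives
$$F(i)=\sum_{j\le i}\frac1{j\,\ell(j)^{1/2}}+\ell(i)\sum_{j>i}\frac1{j\,\ell(j)^{3/2}}\le4\sqrt{\ell(i)}.$$
Hence $\Lambda\ge\sum_i1/(4i\,\ell(i))\ge\frac14\ln\ell(n)$.

**A common $\epsilon$ or a common $m$.** Bound the supremum in Theorem 4.1 by
$$\sup_D\epsilon^{-2}\ln(1/\delta)+\sup_D\epsilon^{-2}\ell(\min(i,\bar m)).$$
The first term contributes $O(B)$ by (5). The functions of $i$ in the second term are totally ordered pointwise when $\epsilon$ or $m$ is fixed. Their supremum can therefore be moved outside the sum, which gives $\sup_D\epsilon^{-2}F(\bar m)\lesssim B$. ∎

### Proof of Theorem 4.3

**Upper bound for one demand.** For $k\le n/2$ and $B>0$, put
$$u_i=\frac12\Big(\frac1k+\mathbf 1\{i\le k\}\frac{\sigma_i^{2/3}}{A(k)}\Big),\qquad t^{(k)}_i=\frac{B}{W(k)u_i^2}.$$
The sequence $u$ is nonincreasing and $\sum_{i\le k}u_i=1$. Also $\sum_i\sigma_i^2/u_i^2\le4W(k)$. Thus $t^{(k)}$ is an allocation, and for every $k'\in[n]$,
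$$\sum_i\sigma_i^2t^{(k)}_i\le4B,\qquad\sum_{i\le k'}\big(t^{(k)}_i\big)^{-1/2}\le\max\Big(1,\frac{k'}k\Big)\sqrt{\frac{W(k)}B}.\tag{6}$$
Take $k=k'=\bar m$ and $B=128^2W(\bar m)/\rho^2$, and apply (2).

**Lower bound for one demand.** Negating rewards and complementing outputs preserves regret, so assume $m\le n/2$. The staircase $0<m<n$ satisfies the hypotheses of Lemma 6.3, because $A(0)=0$ and the tail sum is empty. The cost is therefore $\gtrsim W(m)/\rho^2$.

The cost is also at least $n$. To see this, suppose that $\mathbb P(T_i=0)>0$ on the Gaussian instance with all means zero. Then one of the events $\{T_i=0,\,i\in R_m\}$ and $\{T_i=0,\,i\notin R_m\}$ has positive probability, and this probability does not depend on $\mu_i$. Sending $\mu_i$ to $-\infty$ or $+\infty$, respectively, makes the expected regret unbounded.

**Upper bound on the price.** The function $W$ is nondecreasing. Indeed, with $y=\sigma_{k+1}^{2/3}\le A(k)/k$,
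$$W(k+1)-W(k)\ge3A(k)^2y-k^2y^3\ge0.$$
Set $\kappa_1=1$. Let $\kappa_{d+1}$ be the least integer $k\in(\kappa_d,n/2]$ at which both $W(k)$ and $k^2/W(k)$ are at least twice their values at $\kappa_d$. Stop when there is no such integer. This sequence has at most $Q$ terms. Let $\kappa_d^+$ be the largest $k\le n/2$ with $W(k)<2W(\kappa_d)$, and let $K$ consist of all the $\kappa_d$ and $\kappa_d^+$.

Every $k'\le n/2$ has some $k\in K$ with
$$\max(1,k'/k)^2\,W(k)\le2W(k').\tag{7}$$
To verify this, take the last $\kappa_d\le k'$. If $k'^2/W(k')<2\kappa_d^2/W(\kappa_d)$, use $k=\kappa_d$. Otherwise $W(k')<2W(\kappa_d)$. In that case $k=\kappa_d^+$ satisfies $k\ge k'$ and $W(k)<2W(\kappa_d)\le2W(k')$.

Run RankHalving with $t=\sum_{k\in K}t^{(k)}$. By (2), (6) and (7), its cost is $O(n+QB)$ and
$$\mathbb E\,\mathrm{Reg}_m\le128\sqrt{2W(\bar m)/B}\qquad\text{for all }m.$$
By the single-demand lower bound, a regret demand affordable at budget $B$ has $n\lesssim B$ and $\rho^2\gtrsim W(\bar m)/B$. Multiplying $t$ by a universal constant therefore meets all these demands at cost $O(QB)$.

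**Lower bound on the price.** Take a sequence of length $Q$ as in its definition, and keep every sixth term, starting with the first. This gives a staircase with $q\ge Q/6$ along which both $W(k)$ and $k^2/W(k)$ grow by factors of at least $64$. For $d>1$ and $d<q$, respectively,
$$A(m_{d-1})^3\le W(m_{d-1})\le\frac{W(m_d)}{64},\qquad\sum_{i>m_{d+1}}\sigma_i^2\le\frac{W(m_{d+1})}{m_{d+1}^2}\le\frac{W(m_d)}{64m_d^2}.$$
At the two endpoints the corresponding left sides vanish. Lemma 6.3 therefore applies to every window.

For a large universal $C$ and $B\ge Cn$, each demand $(\sqrt{CW(m_d)/B},\,m_d)$ is affordable at budget $B$. An algorithm meeting all of them pays $\gtrsim B$ in every window. By Lemma 6.1, its cost is $\gtrsim QB$. ∎

## B Proofs for Section 5

### Proof of Theorem 5.1

**Stopping time analysis.** Since $|S_{j,s}|\le2^{j-s}$, group $j$ uses at most
$$\sum_{s\ge0}2^{j-s}\big(1+128(s+1)^5\theta_j\sigma_{2^j}^2\big)\lesssim2^j\big(1+\theta_j\sigma_{2^j}^2\big)$$
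samples. We have $\theta_0\sigma_1^2=t_1\sigma_1^2$. For $j\ge1$, the monotonicity of $\sigma$ and $t$ gives
$$2^j\theta_j\sigma_{2^j}^2\le2\sum_{2^{j-1}<i\le2^j}\sigma_i^2t_i .$$
Summing over the groups and the two copies proves the sample bound.

**Accuracy analysis.** The count $N_m(x,\epsilon)$ is unchanged when we negate the means and $x$ and complement the output. We may therefore assume $m\le n/2$. Put
$$\Phi=\sum_{i\le m}e^{-t_i\epsilon^2},\qquad p_j=e^{-\theta_j\epsilon^2},\qquad p=p_h .$$
Here $\theta_h$ is defined because $2^{h-1}<2m\le n$. For $j\ge2$, we have $2^jp_j\le4\sum_{2^{j-2}<i\le2^{j-1}}e^{-t_i\epsilon^2}$. Also $p_0=p_1=e^{-t_1\epsilon^2}$. Consequently,
$$2mp\le2^hp\le\sum_{j\le h}2^jp_j\le4\sum_{i\le2m}e^{-t_i\epsilon^2}\le8\Phi.\tag{8}$$
We always have $N_m(x,\epsilon)\le2m$, so (8) proves the theorem if $p>1/2$. Assume from now on that $p\le1/2$.

Let $\gamma_s=\epsilon/(8(s+1)^2)$, and note that $2\sum_s\gamma_s<\epsilon/2$. Call an arm *high* in round $s$ if $Y_{a,s}>\mu_a+\gamma_s$, and *low* if $Y_{a,s}<\mu_a-\gamma_s$. For an arm of group $j$, the sub-Gaussian tail bound shows that each event has probability at most $p_j^{s+1}$, conditionally on earlier rounds.

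*One elimination round.* The eliminations that precede the pool have $j>h$ and $s<j-h$, so $p_j\le p$. Such a round starts with at most $2L$ arms, where $L=2^{j-s-1}\ge2m$. If any arm is eliminated, exactly $L$ survive. Call the round *crowded* if more than $L/2$ arms are high. By Markov's inequality, this has conditional probability at most $4p^{s+1}$. We use the following observation.

(∗) If the round is not crowded and eliminates an arm $a$ that is not low, then at least $m$ survivors have mean at least $\mu_a-2\gamma_s$.

Indeed, all $L$ survivors have sample mean at least $\mu_a-\gamma_s$, and at least $L/2\ge m$ of them are not high.

*Enough good arms reach the pool.* Fix a true top-$m$ set $M^*$, and let $c_j=|M^*\cap S_{j,0}|$. In each group $j>h$, define sets $G_s\subset S_{j,s}$, starting from $G_0=M^*\cap S_{j,0}$. Let $G_s'$ consist of the members of $G_s$ that are not low in round $s$.

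- If the round is crowded, set $G_{s+1}=\emptyset$.
- If it is not crowded and all of $G_s'$ survives, set $G_{s+1}=G_s'$.
- Otherwise, apply (∗) to an eliminated member of $G_s'$, and let $G_{s+1}$ consist of $|G_s'|$ of the survivors it provides.

By induction, every member of $G_s$ has mean at least $x-2\sum_{s'<s}\gamma_{s'}\ge x-\epsilon/2$. Moreover, $\mathbb E(|G_s|-|G_{s+1}|)\le5c_jp^{s+1}$. The groups $j\le h$ enter the pool whole. Let $Z_1$ be the total decrease in size over all groups and rounds. The pool contains at least $m-Z_1$ arms with mean at least $x-\epsilon/2$, and
$$\mathbb EZ_1\le5\sum_jc_j\sum_{s\ge0}p^{s+1}\le10mp .$$

*Clearly superior arms reach the pool.* Let $Z_2$ count the arms with mean above $x+\epsilon$ that are missing from the pool. Such an arm can be eliminated only if it is low or the round is crowded. Otherwise (∗) would give $m+1$ arms, counting the eliminated one, with means above $x\ge\mu_{(m+1)}$. There are at most $m$ arms with mean above $x+\epsilon$, so $\mathbb EZ_2\le10mp$.

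*Selection from the pool.* Call a pool arm *accurate* if its score is within $\epsilon/8$ of its mean. Let $Z_3$ count the inaccurate pool arms. By (8),
$$\mathbb EZ_3\le2\sum_{j\le h}2^jp_j+2\sum_{j>h}2^hp^{j-h+1}\le32\Phi .$$

Suppose an accurate arm with mean below $x-\epsilon$ is selected. Then every accurate pool arm with mean at least $x-\epsilon/2$ is selected, so the first term of $N_m$ is at most $Z_1+Z_3$. If no such arm is selected, that term is at most $Z_3$.

Suppose an accurate pool arm with mean above $x+\epsilon$ is not selected. Then every accurate selected arm has mean above $x$ and belongs to $M^*$. The second term of $N_m$ is then at most $|M^*\setminus R_m|=|R_m\setminus M^*|\le Z_3$. If every such arm is selected, that term is at most $Z_2+Z_3$.

Therefore $\mathbb EN_m(x,\epsilon)\le\mathbb E(Z_1+Z_2+2Z_3)\le20mp+64\Phi\le144\Phi$. ∎

## C Proofs for Section 6

Suppose two Gaussian instances, with laws $\mathbb P$ and $\mathbb P'$, differ only by a shift $\Delta$ in the mean of arm $i$. Lemma 1 of Kaufmann et al. (2016) states that every event $E$ determined by the run satisfies
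$$\frac{\Delta^2}{2\sigma_i^2}\,\mathbb E\,T_i\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big),\tag{9}$$
where $\mathrm{kl}$ is the binary relative entropy. We also use the fact that an event contained in $\{T_i=0\}$ has the same probability under both laws.

### Proof of Lemma 6.2

Write $m=m_d$, $k=k_d$ and $n'=|I_d|\ge2k$. Renumber the arms of the window $1,\dots,n'$, with variances $v_1\ge\dots\ge v_{n'}$. Arm $n'$ is the *reference* arm.

Split the other arms into $2k-1$ *cells*, placing arm $r$ in the cell $z(r)\in[2k-1]$ with $z(r)\equiv r\pmod{2k-1}$. Let $w_z$ be the total variance of cell $z$, and let $w=\sum_zw_z$. Then $w_1\ge\dots\ge w_{2k-1}>0$, so $w/w_z\ge z$.

**Pairs of instances.** For a set $U$ of non-reference arms, let $\mathbb P_U$ be the law with offsets $2\epsilon$ on $U$, zero on the reference arm, and $-2\epsilon$ elsewhere in the window. If $|U|=k-1$, the top-$m$ set consists of the earlier arms, $U$ and the reference arm. If $|U|=k$, it consists of the earlier arms and $U$. In both cases $\mu_{(m)}-\mu_{(m+1)}=2\epsilon$.

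For $|M|=k$ and $r\in M$, let $\alpha(M,r)$ be the probability under $\mathbb P_M$ of returning the set that is correct under $\mathbb P_{M\setminus r}$. These $k$ sets are distinct, and all are wrong under $\mathbb P_M$. Hence
$$\sum_{r\in M}\alpha(M,r)\le\delta.\tag{10}$$
For $P\ge0.9$, the binary entropy of $P$ is below $0.33$, so $\mathrm{kl}(P,\alpha)\ge0.9\ln(1/\alpha)-0.33$. Applying (9) with $\Delta=4\epsilon$ gives
$$\mathbb E_{M\setminus r}T_r\ge\frac{v_r}{8\epsilon^2}\Big(0.9\ln\frac1{\alpha(M,r)}-0.33\Big).\tag{11}$$
In addition, $\mathbb P_{M\setminus r}(T_r=0)\le\delta+\alpha(M,r)\le0.2$, so $\mathbb E_{M\setminus r}T_r\ge0.8$.

**The prior.** Choose $k-1$ cells uniformly at random. From each, independently choose one arm with probability proportional to its variance. Let $U$ be the resulting set, and use the instance $\mathbb P_U$. Let $V$ be the expected number of pulls in the window.

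Each cell is unused with probability $k/(2k-1)\ge1/2$. The last bound above therefore gives $V\ge0.4(n'-1)\ge0.2n'$.

Conditionally on cell $z$ being unused, draw $r$ from that cell with probability $v_r/w_z$. Let $\alpha_z$ be the conditional mean of $\alpha(U\cup\{r\},r)$. The set $U\cup\{r\}$ has the law of the analogous draw from $k$ cells, conditioned on using cell $z$. That conditioning event has probability $k/(2k-1)$. Averaging (10) over the $k$-cell draw thus gives $\sum_z\alpha_z\le2\delta$.

By (11) and Jensen's inequality, the expected number of pulls in cell $z$, given that it is unused, is at least $\frac{w_z}{8\epsilon^2}(0.9\ln(1/\alpha_z)-0.33)$. The log-sum inequality gives
$$\sum_zw_z\ln\frac1{\alpha_z}\ge\sum_zw_z\ln\frac{w}{2\delta w_z}\ge\sum_zw_z\ln\frac z{2\delta}.$$
Since $z/\delta\ge10$, we have $0.9\ln(z/(2\delta))-0.33\ge0.4\ln(z/\delta)$. It follows that
$$V\ge\frac1{40\epsilon^2}\sum_{r<n'}v_r\ln\frac{z(r)}\delta.\tag{12}$$

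**From cells to ranks.** Put $y_r=v_r\ln(\min(r,k)/\delta)$. Call $r<n'$ *regular* if $z(r)\ge\min(r,k)$. The summand of a regular $r$ in (12) is at least $y_r$.

Every other $r<n'$ has $r\ge2k$ and $z(r)<k$. Then $r'=r-k+1$ satisfies $k<r'\le r$ and $z(r')=z(r)+k$. Thus $r'$ is regular and $y_{r'}\ge y_r$. The map $r\mapsto r'$ is injective. Finally, $y_{n'}\le y_{n'-1}$ because $n'-1\ge k$. The sum in (12) is therefore at least $\frac14\sum_{r\le n'}y_r$. Combining the two bounds on $V$ proves the lemma. ∎

### Proof of Lemma 6.3

We use a product prior, in the manner of Assouad's method. Write $m=m_d$, $W=W(m)$ and $\lambda=128\rho$. Independently for $i\in I_d$, let $\xi_i$ equal $\Delta_i$ or $-\Delta_i$ with probability $p_i$ each, and zero otherwise, where
$$(p_i,\Delta_i)=\begin{cases}\Big(\dfrac1{16},\ \dfrac{\lambda\sigma_i^{2/3}}{W^{1/3}}\Big),&i\le m,\\[2mm]\Big(\dfrac{m^3\sigma_i^2}{16W},\ \dfrac\lambda m\Big),&i>m.\end{cases}$$
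For $i>m$ we have $m^3\sigma_i^2\le A(m)^3\le W$, so $p_i\le1/16$ throughout. Also $\sum_ip_i\le m/8$. The hypotheses of the lemma and the inequality $A(m)/W^{1/3}\ge A(m)^3/W$ give
$$\sum_{i\in I_d}p_i\Delta_i\ge\frac\lambda{16}\Big(\frac{A(m)^3}W-\frac14+\frac{m^2\sum_{i>m}\sigma_i^2}W-\frac14\Big)=\frac\lambda{32}.\tag{13}$$
We also have
$$\sum_{i\in I_d}\frac{p_i^2\Delta_i^4}{\sigma_i^2}\le\frac{\lambda^4}{256}\Big(\frac{A(m)}{W^{4/3}}+\frac{m^2\sum_{i>m}\sigma_i^2}{W^2}\Big)\le\frac{\lambda^4}{128W}.\tag{14}$$

Let $E_i$ be the event that, among the offsets other than $\xi_i$, fewer than $m/2$ are positive and fewer than $m/2$ are negative. Markov's inequality gives $\mathbb P(E_i)\ge1/2$.

On $E_i$, whatever the value of $\xi_i$, the window has at most $\lceil m/2\rceil\le k_d$ positive offsets and at most $\lceil m/2\rceil\le m_{d+1}-m$ negative offsets. Hence $\mu_{(m+1)}\le b\le\mu_{(m)}$. By (1) and the nonnegativity of regret,
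$$\mathrm{Reg}_m\ge\sum_{i\in I_d}\mathbf 1_{E_i}\Delta_i\big(\mathbf 1\{\xi_i>0,\,i\notin R_m\}+\mathbf 1\{\xi_i<0,\,i\in R_m\}\big).$$

Fix the offsets other than $\xi_i$. Write $\mathbb P_+$, $\mathbb P_0$ and $\mathbb P_-$ for the three laws obtained by varying $\xi_i$. Comparing each of $\mathbb P_\pm$ with $\mathbb P_0$ by (9) and Pinsker's inequality yields
$$\mathbb P_+(i\notin R_m)+\mathbb P_-(i\in R_m)\ge1-\frac{\Delta_i}{\sigma_i}\sqrt{\mathbb E_0T_i}.$$

Let $V=\sum_{i\in I_d}\mathbb ET_i$ under the prior, and note that $\mathbb E[T_i\mid\xi_i=0]\le2\,\mathbb ET_i$. Average over the other offsets and apply Jensen's inequality. The Cauchy–Schwarz inequality, (13) and (14) then give
$$\rho\ge\mathbb E\,\mathrm{Reg}_m\ge\frac12\sum_ip_i\Delta_i-\sum_i\frac{p_i\Delta_i^2}{\sigma_i}\sqrt{2\,\mathbb ET_i}\ge\frac\lambda{64}-\frac{\lambda^2}8\sqrt{\frac VW}.$$
Since $\lambda=128\rho$, we conclude that $V\ge2^{-22}\,W/\rho^2$. ∎
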